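\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tri}{\triangleq}
\newcommand{\eps}{\epsilon}
\newcommand{\Kc}{\mathsf{K}}

\title{\LARGE\bf Dimension of the Auxiliary RV of the Gray-Wyner Rate Region:\\ The Exact Worst Case for Multivariate Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Determined in this paper is the number of dimensions that the auxiliary random variable (RV) $W$ of the Gray-Wyner network can require. The sources $X_1:\Omega\to\mathbb R^{p_1}$ and $X_2:\Omega\to\mathbb R^{p_2}$ are jointly Gaussian and nonsingular, with $r\ge1$ nonzero canonical correlations, and the distortions are square-error. Given weights $0<\alpha_1,\alpha_2\le1$, consider the least dimension of a Gaussian $W$ that minimizes $R_0+\alpha_1R_1+\alpha_2R_2$ over the rate region. It is shown that the maximum of this dimension, over all such sources and all positive distortion levels, equals $\min\{p_1,p_2,r\,m(\alpha_1,\alpha_2)\}$. The factor $m$ is infinite if a weight equals one, and is otherwise an integer given in closed form by complete elliptic integrals. For equal weights, $r$ dimensions suffice for all sources if and only if the weight is at most $9/10$, and $2r$ dimensions if and only if it is at most $49/50$. The further thresholds are given by Ramanujan's class invariants. As both weights increase to one, $m\sim\ln(1-\alpha_1)\ln(1-\alpha_2)/(2\pi^2)$. The paper also includes a bound on the loss caused by limiting the dimension of $W$, and an application to the Pangloss plane of Gauss-Markov sources.
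\end{abstract}

\section{Introduction, Literature Review, Main Results}

In the network of Gray and Wyner \cite{gw}, an encoder observes a memoryless tuple of sources $(X_1,X_2)$. It sends a common message of rate $R_0$ to two decoders, and a private message of rate $R_i$ to decoder $i$, which reproduces $X_i$ within distortion $\Delta_i$. The rate region ${\cal R}(\Delta_1,\Delta_2)$ is determined by the minima $T(\alpha)$ of $R_0+\alpha_1R_1+\alpha_2R_2$, for $\alpha=(\alpha_1,\alpha_2)\in[0,1]^2$, and
\begin{align}
T(\alpha)=\inf_W J_\alpha(W),\qquad J_\alpha(W)\tri I(X_1,X_2;W)+\sum_{i=1}^2\alpha_iR_{X_i|W}(\Delta_i). \label{T}
\end{align}
Here $W$ is an arbitrary auxiliary RV and $R_{X_i|W}$ is the conditional rate distortion function (RDF). Throughout the paper the distortion functions are $\|x_i-\widehat x_i\|^2$, and
\begin{align}
X=\begin{pmatrix}X_1\\X_2\end{pmatrix}\in G(0,Q),\quad X_i:\Omega\to\mathbb R^{p_i},\quad Q\succ0,\quad r\tri\rank{\bf E}[X_1X_2^T]\ge1,\quad\Delta_i>0,\quad0<\alpha_i\le1, \label{src}
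\end{align}
where $G(0,Q)$ is the zero-mean Gaussian distribution with covariance $Q$. Thus $r$ is the number of nonzero canonical correlations.

For scalar Gaussian sources, the lossy common information is computed in \cite{var,xlc}, the trade-off between $R_0$ and $R_1+R_2$ by Sula and Gastpar \cite{sg}, the entire region by Yu \cite{yu}, and its second-order refinement by Zhou and Yu \cite{zy}. For multivariate sources, Stylianou, Charalambous and van Schuppen \cite{scs} parametrize (\ref{T}) by Gaussian RVs $W:\Omega\to\mathbb R^n$, and leave $n$ unspecified. This integer is the number of linear combinations of the sources that the common message has to describe. We ask how large it must be, and define
\begin{align}
n^*(Q,\Delta,\alpha)\tri\min\big\{n\ge0\ \big|\ J_\alpha(W)=T(\alpha)\text{ for some }W:\Omega\to\mathbb R^n\text{ jointly Gaussian with }X\big\}.
\end{align}

The known multivariate solutions suggest the answer $n^*\le r$. An $r$-dimensional RV makes $X_1$ and $X_2$ conditionally independent and achieves Wyner's common information \cite{sc,cs}, and $r$ dimensions also suffice for its relaxed version \cite{sg}. These problems split along the canonical variables. However, the canonical transformation does not preserve square-error distortions, and the suggested answer is false in general. The closest rank bound known to us is that of Chen et al.\ \cite{chen}, who bound the rank of the optimal reproduction of a single decoder by the inertia of a matrix. The common information dimension of \cite{hanna} measures the singular part of a joint distribution, and is a different quantity. We know of no earlier study of $n^*$.

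{\it Main Results of this Paper.} Let $s\tri\alpha_1+\alpha_2$. For $s>1$ and $\alpha_1,\alpha_2<1$, define
\begin{align}
&\theta_{1,2}\tri\frac12\Big(\arcsin\frac{2-s}{s}\pm\arcsin\frac{\alpha_2-\alpha_1}{s}\Big)\in\Big(0,\frac\pi2\Big),\qquad N(\alpha)\tri\tau(\theta_1)\,\tau(\theta_2),\label{N}\\
&\tau(\theta)\tri\frac{\Kc(1-\tan^2\frac\theta2)}{\sqrt2\,\Kc(\tan^2\frac\theta2)},\qquad\Kc(\lambda)\tri\int_0^1\frac{dz}{\sqrt{(1-z^2)(1-\lambda z^2)}}.\label{tau}
\end{align}
For all $\alpha\in(0,1]^2$, put
\begin{align}
m(\alpha)\tri\begin{cases}0,&s\le1,\\ \big\lceil(N(\alpha)-1)/4\big\rceil,&s>1,\ \max\{\alpha_1,\alpha_2\}<1,\\ \infty,&\max\{\alpha_1,\alpha_2\}=1.\end{cases}\label{m}
\end{align}
Under (\ref{src}), the following are proved.

(1) Theorem~\ref{main} states that, for all $p_1,p_2\ge r$,
\begin{align}
\max_{Q,\Delta}\ n^*(Q,\Delta,\alpha)=\min\{p_1,\ p_2,\ r\,m(\alpha)\},\label{answer}
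\end{align}
where the maximum is over the sources with the given $(p_1,p_2,r)$ and over all $\Delta_1,\Delta_2>0$.

(2) Corollary~\ref{cor} gives the growth of $m$, and the equal weights $a_0<a_1<\cdots$ at which $m$ jumps. These include $a_1=9/10$, $a_2=49/50$ and $a_7=9801/9802$. It also shows that $kr$ dimensions always achieve $T(\alpha)$ within the factor $1/a_k$, irrespective of $p_1$ and $p_2$.

(3) Theorem~\ref{pang} concerns two consecutive blocks of a scalar Gauss-Markov process, for which $r=1$. At suitable distortion levels, reaching the Pangloss plane requires $\min\{p_1,p_2\}$ dimensions.

The proof reduces (\ref{answer}) to counting the negative eigenvalues of a block matrix (Theorem~\ref{red}), and this count to a weighted form of Zolotarev's problem on rational functions (Theorem~\ref{zol}). The thresholds of the latter are then computed (Theorem~\ref{ell}). Rational functions are a known tool for bounding ranks and singular values of structured matrices \cite{bt,ks}. The unweighted Zolotarev problem is solved by elliptic functions of a fixed modulus \cite{akh}, whereas here the modulus varies with the argument. The factorization of double integrals in Theorem~\ref{ell} is of a kind known for periods of Kummer surfaces \cite{cdm}.

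\section{Parametrization of Optimal Auxiliary RVs by Symmetric Matrices}

{\it Notation.} Write $\mathbb R^{p_1+p_2}=\mathbb X_1\oplus\mathbb X_2$, where $\mathbb X_i$ is the coordinate subspace of $X_i$. The corresponding blocks of a matrix $M$ are $M_{ij}$. Scalar functions, such as $\min\{\cdot,c\}$, act on symmetric matrices through their eigenvalues. With $y^+\tri\max\{y,0\}$, a symmetric matrix decomposes as $M=M^+-M^-$, and $n_-(M)\tri\rank M^-$. Differential entropy is $H$, relative entropy is $\mathsf D$, and $\eps_i\tri1-\alpha_i$.

We first need conditions for optimality in (\ref{T}). Optimality of Gaussian RVs is stated in \cite[Theorem~3]{scs}, and is not claimed as new. The argument there bounds the terms of $J_\alpha$ separately. However, passing to a Gaussian RV with the same error covariance can lower $I(X;W)$ while raising the conditional RDFs. We therefore give a direct proof.

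Call a matrix $K$, $0\prec K\preceq Q$, {\it stationary} if there exist $\nu_1,\nu_2\ge0$ such that
\begin{align*}
D_i\tri\min\{K_{ii},\nu_i^{-1}\},\quad\Gamma_i\tri\min\{K_{ii}^{-1},\nu_i\},\quad\Gamma\tri\diag(\alpha_1\Gamma_1,\alpha_2\Gamma_2),\quad\Theta\tri K^{-1}-\Gamma
\end{align*}
(with $0^{-1}=\infty$) satisfy
\begin{align}
\Theta\succeq0,\qquad\Theta(Q-K)=0,\qquad\trace D_i\le\Delta_i\ \text{ with equality if }\nu_i>0.\label{kkt}
\end{align}

\begin{theorem}\label{opt}
Consider (\ref{src}).\\
(a) A stationary matrix exists.\\
(b) If $K$ is stationary, then
\begin{align}
T(\alpha)=\frac12\ln\frac{\det Q}{\det K}+\sum_{i=1}^2\frac{\alpha_i}2\ln\frac{\det K_{ii}}{\det D_i},\label{val}
\end{align}
and $T(\alpha)$ is achieved by a Gaussian RV of dimension $\rank(Q-K)$.
\end{theorem}

\begin{proof}
(a) Minimize the right side of (\ref{val}) over all $(K,D_1,D_2)$ with $0\prec K\preceq Q$, $0\prec D_i\preceq K_{ii}$ and $\trace D_i\le\Delta_i$. The sublevel sets are compact, so a minimizer exists. The constraints are affine and can be met strictly. Hence there are multipliers $\Theta,\Theta_i\succeq0$ and $\nu_i\ge0$ satisfying (\ref{kkt}) and
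\begin{align*}
K^{-1}=\Theta+\diag\big(\alpha_i(K_{ii}^{-1}-\Theta_i)\big)_{i=1,2},\qquad D_i^{-1}=\Theta_i+\nu_iI,\qquad\Theta_i(K_{ii}-D_i)=0.
\end{align*}
By the last two equations, $\Theta_i$, $D_i$ and $K_{ii}$ commute. In a common eigenbasis these equations give $D_i=\min\{K_{ii},\nu_i^{-1}\}$ and $K_{ii}^{-1}-\Theta_i=\min\{K_{ii}^{-1},\nu_i\}$.

(b) Let $n=\rank(Q-K)$ and $Q-K=LL^T$, where $L$ has $n$ columns. Realize $X=LW+E$, with independent $W\in G(0,I_n)$ and $E\in G(0,K)$. Gaussian test channels with error covariances $D_i$ show that $J_\alpha(W)$ is at most the right side of (\ref{val}).

For the converse we use F\"ollmer's representation, as in Lehec's proof of the Brascamp-Lieb inequality. It reads as follows \cite[Proposition~1, Theorem~2, Lemma~10]{lehec}. If $\beta$ is a Brownian motion with covariance $M\succ0$ and $u$ is adapted, then the law $\mu$ of $\beta(1)+\int_0^1u\,dt$ satisfies
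\begin{align}
\mathsf D(\mu\|G(0,M))\le\tfrac12{\bf E}\int_0^1u^TM^{-1}u\,dt.\label{fol}
\end{align}
Every $\mu$ of finite relative entropy has such a representation with equality, on a suitable filtered space.

In the rest of the proof $i$ ranges over the indices with $\nu_i>0$. For the other indices $\Gamma_i=0$, and the corresponding term of (\ref{val}) vanishes. Put $\Sigma_i\tri\Gamma_i^{-1}-K_{ii}=\nu_i^{-1}I-D_i\succeq0$. Given a law $\mu$ with marginals $\mu_i$ and $\mathsf D(\mu\|G(0,K))<\infty$, represent it with equality in (\ref{fol}) for $M=K$. Add to the $i$th block an independent Brownian motion with covariance $\Sigma_i$, and apply (\ref{fol}) with $M=\Gamma_i^{-1}$. Since $K^{-1}\succeq\Gamma$, this gives
\begin{align}
\mathsf D(\mu\|G(0,K))\ge\sum_i\alpha_i\,\mathsf D\big(\mu_i*G(0,\Sigma_i)\,\big\|\,G(0,\Gamma_i^{-1})\big).\label{bl}
\end{align}

Now take any $W$ with $I(X;W)<\infty$, and any $\widehat X_i$ meeting the distortion constraints. Let $S\preceq Q$ be the covariance of $X-{\bf E}[X|W]$. Apply (\ref{bl}) to the conditional law of this RV given $W$, and write the averaged inequality as $d_0\ge\sum_i\alpha_id_i$. Expanding $d_0$ gives
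\begin{align}
I(X;W)=\tfrac12\ln\frac{\det Q}{\det K}-\tfrac12\trace K^{-1}(S-K)+d_0.\label{c0}
\end{align}
Let $Y_i=X_i+V_i$, with $V_i\in G(0,\Sigma_i)$ independent of all other RVs. Then ${\bf E}\|Y_i-\widehat X_i\|^2\le\Delta_i+\trace\Sigma_i=p_i/\nu_i$. Using data processing, the maximum entropy principle and $\nu_i\Gamma_i^{-1}=K_{ii}D_i^{-1}$, we obtain
\begin{align}
I(X_i;\widehat X_i|W)\ge H(Y_i|W)-\frac{p_i}2\ln\frac{2\pi e}{\nu_i}=\tfrac12\ln\frac{\det K_{ii}}{\det D_i}+\tfrac12\trace\Gamma_i(S-K)_{ii}-d_i.\label{ci}
\end{align}
By (\ref{c0}) and (\ref{ci}), $J_\alpha(W)$ exceeds the right side of (\ref{val}) by at least $\frac12\trace\Theta(K-S)=\frac12\trace\Theta(Q-S)\ge0$.
\end{proof}

Next we eliminate the distortion levels. For $\alpha\in(0,1)^2$, call a symmetric matrix $B$ {\it feasible} if
\begin{align}
B\prec I,\qquad(B^+)_{11}\succeq\eps_1I,\qquad(B^+)_{22}\succeq\eps_2I,\label{feas}
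\end{align}
and {\it strictly feasible} if the last two inequalities are strict as well.

\begin{theorem}\label{red}
Let $\alpha\in(0,1)^2$.\\
(a) If $n^*(Q,\Delta,\alpha)>0$, there is a feasible $B$, with blocks of sizes $p_1,p_2$, such that $\rank B_{12}=r$ and $n_-(B)\ge n^*(Q,\Delta,\alpha)$.\\
(b) Let $B$ be strictly feasible with $B_{12}\ne0$, and put $Q=I-B$ and $\Delta_i=\trace(I-B^+)_{ii}$. For all weights $\alpha'$ with $\alpha_i\le\alpha_i'\le1$,
\begin{align*}
T(\alpha')=T(\alpha),\qquad n^*(Q,\Delta,\alpha')=n_-(B).
\end{align*}
Moreover, for every $W$ that achieves $T(\alpha')$, Gaussian or not, ${\bf E}[X|W]$ has covariance $B^-$.
\end{theorem}

\begin{proof}
(a) Take a stationary $K$, so that $\rank(Q-K)\ge n^*>0$. Suppose $\nu_1=0$. By (\ref{kkt}), every $u=(u_1,u_2)$ in the range of $Q-K$ then satisfies
\begin{align*}
u^TK^{-1}u=\alpha_2u_2^T\Gamma_2u_2\le\alpha_2u_2^TK_{22}^{-1}u_2\le\alpha_2u^TK^{-1}u.
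\end{align*}
This forces $u=0$, a contradiction. The same applies to $\nu_2$, so $\Gamma\succ0$. Define
\begin{align*}
B\tri I-\Gamma^{1/2}Q\Gamma^{1/2}=\big(I-\Gamma^{1/2}K\Gamma^{1/2}\big)-\Gamma^{1/2}(Q-K)\Gamma^{1/2}.
\end{align*}
The two matrices on the right are positive semidefinite, and their product is $\Gamma^{1/2}K\Theta(Q-K)\Gamma^{1/2}=0$. Hence they are $B^+$ and $B^-$. Since $\Gamma_i\preceq K_{ii}^{-1}$, (\ref{feas}) holds. Since $\Gamma$ is block diagonal, $\rank B_{12}=r$.

(b) Let $K=I-B^+$, so that $Q-K=B^-$. Choose $\gamma_i<\alpha_i$ with $K_{ii}\preceq\gamma_iI$. For any weights with $\gamma_i\le\alpha_i'\le1$, the choice $\nu_i=1/\alpha_i'$ gives $D_i=K_{ii}$, $\Gamma=I$ and $\Theta=K^{-1}B^+$. So $K$ is stationary, and
\begin{align*}
T(\alpha')=T(\gamma)=\tfrac12\ln(\det Q/\det K),\qquad n^*(Q,\Delta,\alpha')\le n_-(B).
\end{align*}

Let $\alpha_i'\ge\alpha_i$, let $W$ achieve $T(\alpha')$, and let $S$ be the covariance of $X-{\bf E}[X|W]$. From $J_\gamma(W)\ge T(\gamma)=J_{\alpha'}(W)$ we get $R_{X_i|W}(\Delta_i)=0$. A conditional RDF is positive below the minimum mean-square error (by Pinsker's inequality and truncation of the square). Hence $\trace S\le\Delta_1+\Delta_2=\trace K$. Also $T(\alpha')=I(X;W)\ge\frac12\ln(\det Q/\det S)$, so $\det S\ge\det K$. Thus $\Phi(S)\le\Phi(K)$ for the strictly convex function $\Phi(S)\tri\trace S-\ln\det S$, whose gradient at $K$ is $-\Theta$. If $S\ne K$, then
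\begin{align*}
\Phi(S)-\Phi(K)>\trace\Theta(K-S)=\trace\Theta(Q-S)\ge0,
\end{align*}
a contradiction. So ${\bf E}[X|W]$ has covariance $B^-$. For Gaussian $W$ this RV is an affine function of $W$, so $W$ has dimension at least $n_-(B)$.
\end{proof}

\section{Dimension of the Optimal Auxiliary RV}

Two intermediate results precede the main theorem. In both, $\alpha\in(0,1)^2$ and, by symmetry, $\eps_1\le\eps_2$. Define
\begin{align*}
\lambda(y)\tri\Big(\frac y{\eps_1}-1\Big)\Big(\frac y{\eps_2}-1\Big),\qquad\mathbb I_-\tri[-\infty,0],\qquad\mathbb I_+\tri[\eps_2,1].
\end{align*}
In the coordinate $\zeta=y/(2-y)$, the sets $\mathbb I_\pm$ are disjoint compact subintervals of $[-1,1]$. For $k\ge0$ let
\begin{align}
Z_k(\alpha)\tri\min_\phi\ \max_{\mathbb I_+}\big(\sqrt\lambda\,|\phi|\big)\cdot\max_{\mathbb I_-}\frac1{|\phi|},\label{Z}
\end{align}
where $\phi$ ranges over the quotients of two monic polynomials of degree $k$ in $\zeta$, with zeros in $\mathbb I_+$ and poles in $\mathbb I_-$. By compactness, the minimum exists and is continuous in $\alpha$.

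Recall Chebyshev's alternation theorem: a monic polynomial of degree $k$ of least weighted maximum on an interval attains this maximum at $k+1$ points with alternating signs. In particular, its zeros lie in the interval. Therefore, with the denominator of a minimizer of (\ref{Z}) held fixed, the numerator is optimal among all real monic polynomials of degree $k$, and so it alternates. The same holds with the roles exchanged. After multiplication by a constant, a minimizer thus satisfies
\begin{align}
|\phi|\ge1\ \text{ on }\mathbb I_-,\qquad\sqrt\lambda\,|\phi|\le Z_k\ \text{ on }\mathbb I_+,\label{alt}
\end{align}
with equality at points $x_0<\dots<x_k$ of $\mathbb I_-$ and $y_0<\dots<y_k$ of $(\eps_2,1]$, respectively. Moreover, $\phi=f/g$ for real polynomials $f,g$ of degree $k$ in $y$. The zeros of $f$ strictly interlace the $y_j$, and those of $g$ strictly interlace the $x_l$.

\begin{theorem}\label{zol}
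Let $\alpha\in(0,1)^2$ and $k\ge0$.\\
(a) If $Z_k\le1$, every feasible $B$ satisfies $n_-(B)\le k\rank B_{12}$.\\
(b) If $Z_k>1$, there is a strictly feasible $B$ with $p_1=p_2=n_-(B)=k+1$ and $\rank B_{12}=1$.
\end{theorem}

\begin{proof}
(a) Choose $c>1$ such that $cB\preceq I$ and $g(cB)$ is invertible, and put $\rho(y)\tri\sqrt c\,\phi(cy)$. Note that $\lambda(cy)\ge c^2\lambda(y)$ for $y\ge\eps_2$. By (\ref{alt}), $\rho^2>1$ at the negative eigenvalues of $B$, and $\lambda\rho^2<1$ at those above $\eps_2$. Let $\psi(y)=1$ on $[0,\eps_2]$, and $\psi(y)=y^+-\eps_1+\delta$ elsewhere. For small $\delta>0$, every eigenvalue $y$ of $B$ satisfies
\begin{align}
\psi(y)>y^+-\eps_1,\qquad(y^+-\eps_2)\rho(y)^2\le\frac{\eps_1\eps_2}{\psi(y)}.\label{psi}
\end{align}
This is checked separately for $y<0$, $0\le y\le\eps_2$ and $y>\eps_2$. The matrix $\Psi\tri\psi(B)$ is invertible, and $n_-(\Psi)=n_-(B)$.

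By (\ref{feas}) and (\ref{psi}), $\Psi_{11}\succ0$. Hence the Schur complement of $\Psi_{11}$ has $n_-(B)$ negative eigenvalues, and so does its inverse $(\Psi^{-1})_{22}$. Thus $\Psi^{-1}$ is negative definite on a subspace ${\cal S}\subseteq\mathbb X_2$ of dimension $n_-(B)$. If $0\ne u\in{\cal S}$ and $w\tri\rho(B)u$ belonged to $\mathbb X_2$, then (\ref{feas}) and (\ref{psi}) would give
\begin{align*}
0\le w^T(B^+-\eps_2I)w\le\eps_1\eps_2\,u^T\Psi^{-1}u<0.
\end{align*}
So $\rho(B)_{12}$ is injective on ${\cal S}$, and $n_-(B)\le\rank\rho(B)_{12}$.

By partial fractions, $\rho(B)$ is a linear combination of $I$ and $k$ resolvents $(B-zI)^{-1}$. The $(1,2)$ block of each resolvent has rank at most $\rank B_{12}$, because $B-zI$ maps $\ker B_{12}\subseteq\mathbb X_2$ injectively into the kernel of that block. This proves (a).

(b) Move the points $x_l,y_j$ slightly, preserving the interlacing, so that $-\infty<x_l<0$, $\eps_2<y_j<1$ and, for some $c>1$,
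\begin{align}
\sqrt{\lambda(y_j)}\,|\phi(y_j)|\ge c\,|\phi(x_l)|\quad\text{for all }j,l.\label{gap}
\end{align}
Let $\ell_j$ and $\ell_l^*$ be the Lagrange basis polynomials for the nodes $(y_j)$ and $(x_l)$, respectively. The matrices $(\ell_j(x_l))_{l,j}$ and $(\ell_l^*(y_j))_{j,l}$ are inverse to each other. In both, each entry is $1/(y_j-x_l)$ times a nonzero function of $l$ times a nonzero function of $j$. For positive numbers $b_l,b_j'$, to be chosen, define
\begin{align*}
(C_1)_{lj}\tri b_lb_j'\,\ell_j(x_l),\qquad(C_2)_{lj}\tri-\frac{\ell_l^*(y_j)}{b_lb_j'},\qquad\text{so that }\ C_2^TC_1=-I.
\end{align*}
Let $\Lambda_y=\diag(y_j)$, $\Lambda_x=\diag(x_l)$ and $B=\diag(\Lambda_y,\Lambda_x)$. The graphs $\{(u,C_iu)\,|\,u\in\mathbb R^{k+1}\}$, $i=1,2$, are orthogonal complements in $\mathbb R^{2k+2}$. After an orthogonal change of basis they are $\mathbb X_1$ and $\mathbb X_2$. The bilinear form of $B$ between them has the matrix $C_1^{-1}(C_1\Lambda_y-\Lambda_xC_1)$, which has rank one. Clearly $B\prec I$ and $n_-(B)=k+1$. Strict feasibility means $u^T\Lambda_yu>\eps_i(\|u\|^2+\|C_iu\|^2)$ for $u\ne0$, that is,
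\begin{align*}
\|M_i\|<1,\qquad M_i\tri C_i(\Lambda_y/\eps_i-I)^{-1/2},\quad i=1,2.
\end{align*}

The ratio $|(M_1)_{lj}/(M_2)_{lj}|$ is $(b_lb_j')^2$ times a function of $l$ times a function of $j$. Choose $b_l,b_j'$ so that it equals one. Then, by (\ref{gap}),
\begin{align*}
(M_i)_{lj}^2=\frac{|\ell_j(x_l)\ell_l^*(y_j)|}{\sqrt{\lambda(y_j)}}\le\frac{P_{lj}P'_{lj}}c,\qquad P_{lj}\tri\Big|\frac{\ell_j(x_l)f(y_j)}{f(x_l)}\Big|,\quad P'_{lj}\tri\Big|\frac{\ell_l^*(y_j)g(x_l)}{g(y_j)}\Big|.
\end{align*}
In the identity $f(x_l)=\sum_j\ell_j(x_l)f(y_j)$ all terms have the same sign, since both factors alternate in $j$. Hence $\sum_jP_{lj}=1$, and likewise $\sum_lP'_{lj}=1$. The Cauchy-Schwarz inequality now gives
\begin{align*}
|w^TM_iu|^2\le\frac1c\Big(\sum_{l,j}w_l^2P_{lj}\Big)\Big(\sum_{l,j}u_j^2P'_{lj}\Big)=\frac{\|w\|^2\|u\|^2}c,
\end{align*}
so $\|M_i\|<1$.
\end{proof}

It remains to decide when $Z_k\le1$. Let $F(\xi)\tri{}_2F_1(\frac14,\frac34;1;\xi)$. For $\xi=\sin^2\theta$, $0<\theta<\pi/2$, the cubic $q_\xi(t)\tri t(t^2-t+\xi/4)$ has the zeros $0$, $t_-=\sin^2\frac\theta2$ and $t_+=\cos^2\frac\theta2$, and
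\begin{align}
\int_0^{t_-}\!\frac{dt}{\sqrt{|q_\xi|}}=\frac{2\Kc(t_-/t_+)}{\sqrt{t_+}}=\pi F(\xi),\qquad\int_{-\infty}^0\frac{dt}{\sqrt{|q_\xi|}}=\frac{2\Kc(1-t_-/t_+)}{\sqrt{t_+}}=\sqrt2\,\pi F(1-\xi).\label{per}
\end{align}
These evaluations are classical. The first is a quadratic transformation \cite[\S15.8]{dlmf}, and the second follows by expanding the integrand in powers of $1-\xi$. Consequently,
\begin{align}
\tau(\theta)=F(\cos^2\theta)/F(\sin^2\theta).\label{tauF}
\end{align}
In particular, $\tau$ is strictly decreasing, $\tau(0+)=\infty$ and $\tau(\theta)\tau(\frac\pi2-\theta)=1$. Along a ray from the origin of the $\alpha$-plane, $\theta_1-\theta_2$ is constant and both angles decrease. So $N$ increases strictly along the ray, from $1$ at $s=1$ to $\infty$ at $\max\{\alpha_1,\alpha_2\}=1$.

\begin{theorem}\label{ell}
For $\alpha\in(0,1)^2$ and $k\ge0$, the inequality $Z_k(\alpha)\le1$ holds if and only if $k\ge m(\alpha)$.
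\end{theorem}

\begin{proof}
Put $\sigma\tri\eps_1+\eps_2=2-s$, so that $\lambda(y)-1=y(y-\sigma)/(\eps_1\eps_2)$. Since $Z_0^2=\lambda(1)$, we have $Z_0\le1$ exactly when $s\le1$. If $s\le1$ and $k\ge1$, then a multiple of $((y-1)/(y+1))^k$ shows that $Z_k<1$.

Now fix $k\ge1$ and move along a ray. We have $Z_k<1$ at $s=1$. Also $Z_k\to\infty$ as $\eps_1\to0$. Indeed, $\lambda\to\infty$ uniformly on a fixed subinterval of $\mathbb I_+$, while the monic polynomials in (\ref{Z}) are at most $2^k$ on $[-1,1]$ and have maxima bounded below on any fixed interval. As $N$ is strictly increasing on the ray, it suffices to prove, for $s>1$, that
\begin{align}
Z_k(\alpha)=1\quad\Longrightarrow\quad N(\alpha)=4k+1.\label{claim}
\end{align}
For then $Z_k=1$ at exactly one point of the ray with $s>1$, and by continuity $Z_k<1$ before this point and $Z_k>1$ after it.

{\it Step 1: two factorizations.} Suppose $Z_k=1$ and take $\phi=f/g$ as in (\ref{alt}). The rational function $\phi^2-1$ has $2k$ zeros on the Riemann sphere. It vanishes at the $k+1$ points $x_l$, to even order at those interior to $\mathbb I_-$. So $x_0=-\infty$ and $x_k=0$ are simple zeros, the other $x_l$ are double zeros, and there are no others. Similarly, $g^2-\lambda f^2$ has degree $2k+2$. It vanishes at $0$, because $\lambda(0)=1$, and at the $k+1$ points $y_j$, to even order at those below $1$. So $y_k=1$, and
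\begin{align}
g^2-f^2=y\,h_1^2,\qquad g^2-\lambda f^2=y(1-y)\,h_2^2,\label{fac}
\end{align}
where $h_1,h_2$ are real polynomials whose zeros are simple and are $x_1,\dots,x_{k-1}$ and $y_0,\dots,y_{k-1}$, respectively. Thus $\phi^2<1$ for $y>0$, which gives $\lambda(y_0)>1$ and $y_0>\sigma$. Choose the sign of $\phi$ so that $\phi(0)=1$. On $(0,y_0)$ we then have $0<\phi<1$ and $\lambda\phi^2<1$.

{\it Step 2: an elliptic integral.} Let $v(y)\tri y\sqrt{1-y}\,h_1h_2/g^2$, with the sign that makes it positive on $(0,y_0)$. By (\ref{fac}), the point $(\phi(y),v(y))$ lies on the curve
\begin{align*}
v^2=(1-z^2)(1-\lambda(y)z^2).
\end{align*}
When $\lambda(y)\ne0,1$, the smooth completion of this curve has genus one, and $dz/v$ is holomorphic on it. For $0<y<\sigma$ define, with $v>0$,
\begin{align*}
U(y)\tri\int_0^{\phi(y)}\frac{dz}v,\qquad V(y)\tri\int_{\phi(y)}^1\frac{dz}v=\Kc(\lambda(y))-U(y).
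\end{align*}
The curve and the end points depend holomorphically on $y$. By deforming the paths of integration, $U$ and $V$ therefore continue analytically along every path that avoids $0,\eps_1,\eps_2,\sigma,1$. We take their continuations to the upper half-plane, and their boundary values. The relation $U+V=\Kc(\lambda)$ persists with the principal branch of $\Kc$, since $\lambda(y)\in[1,\infty)$ only for real $y$. For $y>\sigma$ the boundary value of $\Kc(\lambda)$ is $\omega_1+\mathrm i\omega_2$, where
\begin{align*}
\omega_1(y)\tri\int_0^{1/\sqrt\lambda}\frac{dz}{|v|},\qquad\omega_2(y)\tri\int_{1/\sqrt\lambda}^1\frac{dz}{|v|}.
\end{align*}
We claim that
\begin{align}
\operatorname{Im}V=0\ \text{ on }(-\infty,\sigma),\qquad\operatorname{Im}V=\omega_2\ \text{ on }(\sigma,1),\qquad\operatorname{Re}V=-2k\,\omega_1\ \text{ on }(1,\infty).\label{bv}
\end{align}

The integral that defines $U$ is analytic on all of $(0,y_0)$, which contains $\eps_1,\eps_2,\sigma$. Hence $U$ is analytic on $(0,1)$, and real there. This gives the second statement of (\ref{bv}). For small $y>0$, the substitution $z^2=1-(1-\phi^2)x$ gives
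\begin{align*}
V=\frac12\int_0^1\Big[x\,\big(1-(1-\phi^2)x\big)\Big(\frac{1-\lambda}{1-\phi^2}+\lambda x\Big)\Big]^{-1/2}dx.
\end{align*}
By (\ref{fac}), $(1-\lambda)/(1-\phi^2)$ is analytic and positive at $y=0$. So $V$ is analytic at $0$, hence on $(-\infty,\sigma)$, and it is real there. This is the first statement.

For the third, note that on $(\sigma,1]$ the pair $(\phi,v)$ consists of the Jacobi function $\operatorname{sn}(\cdot\,|\lambda)$ and its derivative, evaluated at the real number $U$. For $\lambda>1$ this function oscillates between $\pm1/\sqrt\lambda$ with quarter period $\omega_1$. Thus $U/\omega_1$ is an odd integer exactly at the $y_j$, and an even integer exactly at the zeros of $f$. At each such point below $1$ it crosses the integer, because $v$ or $\phi$ changes sign. It lies in $(0,1)$ on $(\sigma,y_0)$, and the two sets of points interlace. So it passes through $1,2,\dots,2k$ in order, and equals $2k+1$ at $y_k=1$. Near $y=1$, the difference $U-(2k+1)\omega_1$ is therefore the integral of $dz/v$ along the short segment from the branch point $\pm1/\sqrt\lambda$ to $\phi$. For $y$ slightly above $1$ we have $1/\lambda<\phi^2<1$, so this integral is purely imaginary. By analyticity, $\operatorname{Re}U=(2k+1)\omega_1$ on $(1,\infty)$, and (\ref{bv}) follows.

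The function $V$ is bounded near $1$, and has a logarithmic singularity at $\sigma$. As $y\to\infty$ in the closed upper half-plane, $\phi\to\pm1$. Then $V$ is the integral along the short segment from $\phi$ to $\pm1$, which is $O(|\lambda|^{-1/2})$, plus a fixed branch of a half-period. Periods solve Legendre's hypergeometric equation in $\lambda$, with exponents $\frac12,\frac12$ at infinity, so they are $O(|\lambda|^{-1/2}\ln|\lambda|)$. Thus $V=O(\ln|y|/|y|)$, and Cauchy's theorem gives $\int_{\mathbb R}V(y)(1-y)^{-1/2}dy=0$. For $y>1$ the boundary value of $(1-y)^{-1/2}$ is $\mathrm i(y-1)^{-1/2}$. Taking imaginary parts and using (\ref{bv}), we obtain
\begin{align}
\int_\sigma^1\frac{\omega_2(y)\,dy}{\sqrt{1-y}}=2k\int_1^\infty\frac{\omega_1(y)\,dy}{\sqrt{y-1}}.\label{area}
\end{align}

{\it Step 3: evaluation of (\ref{area}).} Put
\begin{align*}
\xi_0\tri\frac{4(s-1)}{s^2}=\cos^2(\theta_1+\theta_2),\qquad\xi_1\tri\frac{4\alpha_1\alpha_2}{s^2}=\cos^2(\theta_1-\theta_2).
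\end{align*}
Both sides of (\ref{area}) are double integrals in $(y,z)$. Substitute $y=1-st$ and $\lambda z^2=(\xi_1-\xi)/(\xi_1-\xi_0)$, so that $\eps_1\eps_2\lambda(1-z^2)=s^2(t^2-t+\xi/4)$. On both sides the integrand becomes the same constant multiple of $|q_\xi(t)(\xi-\xi_0)(\xi-\xi_1)|^{-1/2}$. The domain is $\{0<\xi<\xi_0,\ 0<t<t_-\}$ on the left and $\{\xi_0<\xi<\xi_1,\ t<0\}$ on the right. By (\ref{per}), equation (\ref{area}) reads
\begin{align}
A_0=2\sqrt2\,kA_1,\qquad A_0\tri\int_0^{\xi_0}\!\frac{F(\xi)\,d\xi}{\sqrt{(\xi_0-\xi)(\xi_1-\xi)}},\quad A_1\tri\int_{\xi_0}^{\xi_1}\!\frac{F(1-\xi)\,d\xi}{\sqrt{(\xi-\xi_0)(\xi_1-\xi)}}.\label{A}
\end{align}

The Legendre function $\mathsf P=\mathsf P_{-1/4}$ satisfies $\mathsf P(1-2\xi)=F(\xi)$. Its addition theorem \cite[\S14.18]{dlmf} gives, for $a,b\ge0$ with $a+b<\pi$,
\begin{align*}
\int_0^\pi\mathsf P(\cos a\cos b+\sin a\sin b\cos x)\,dx=\pi\,\mathsf P(\cos a)\,\mathsf P(\cos b).
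\end{align*}
With $a=2\theta_1$ and $b=2\theta_2$, this is
\begin{align}
A_1=\pi F(\sin^2\theta_1)F(\sin^2\theta_2).\label{A1}
\end{align}

Keep $\theta_1-\theta_2$ fixed, and regard both sides of (\ref{A1}) as functions of $\delta\tri\frac\pi2-\theta_1-\theta_2$. For small $\delta>0$, continue them to $-\delta$ along the upper semicircle. The right side is analytic at $\delta=0$, and becomes $\pi F(\cos^2\theta_1)F(\cos^2\theta_2)$. On the left, $\xi_0=\sin^2\delta$ circles the origin once, and the path of integration becomes $\xi_0\to0\to\xi_1$. On both passages over $(0,\xi_0)$ we have $\sqrt{\xi-\xi_0}=\mathrm i\sqrt{\xi_0-\xi}$, and on the first of them $\ln\xi$ has gained $2\pi\mathrm i$. Since $F(1-\xi)+F(\xi)\ln\xi/(\pi\sqrt2)$ is analytic at $\xi=0$ \cite[\S15.8]{dlmf}, the two passages together contribute $\sqrt2A_0$. Hence
\begin{align}
A_1+\sqrt2A_0=\pi F(\cos^2\theta_1)F(\cos^2\theta_2).\label{A2}
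\end{align}
This holds for small $\delta>0$, and by real analyticity whenever $0<\xi_0<\xi_1$. Divide (\ref{A2}) by (\ref{A1}), and use (\ref{tauF}) and (\ref{A}). The result is $N(\alpha)=1+\sqrt2A_0/A_1=4k+1$, which is (\ref{claim}).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $1\le r\le\min\{p_1,p_2\}$ and $\alpha\in(0,1]^2$. Over all sources and distortion levels (\ref{src}) with these values of $p_1,p_2,r$,
\begin{align*}
\max_{Q,\Delta}\ n^*(Q,\Delta,\alpha)=\min\{p_1,\ p_2,\ r\,m(\alpha)\},
\end{align*}
where $m$ is given by (\ref{N})--(\ref{m}). If $m(\alpha)\ge1$, there is a maximizing $(Q,\Delta)$ for which the covariance of ${\bf E}[X|W]$ has this rank for every optimal $W$, Gaussian or not.
\end{theorem}

\begin{proof}
Denote the right side by $n$, and suppose first that $\alpha\in(0,1)^2$. A feasible $B$ has $\rank B^+\ge\max\{p_1,p_2\}$, so $n_-(B)\le\min\{p_1,p_2\}$. By Theorem~\ref{zol}(a) and Theorem~\ref{ell}, also $n_-(B)\le m(\alpha)\rank B_{12}$. Theorem~\ref{red}(a) gives $n^*\le n$.

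For the reverse inequality we may assume $m(\alpha)\ge1$. Write $n=n_1+\dots+n_r$ with $1\le n_j\le m(\alpha)$. Since $Z_{n_j-1}>1$, Theorem~\ref{zol}(b) provides a strictly feasible matrix with blocks of size $n_j$, with $n_j$ negative eigenvalues, and with off-diagonal rank one. Take the direct sum of these matrices, and enlarge the $i$th block by $p_i-n$ diagonal entries from $(\eps_i,1)$. Theorem~\ref{red}(b) applies to the result.

Now let $\max\{\alpha_1,\alpha_2\}=1$. For $c<1$ close to $1$ we have $m(c\alpha)\ge\min\{p_1,p_2\}=n$. By Theorem~\ref{red}(b), the example for $c\alpha$ also serves for $\alpha$. Conversely, for any source let $W_c$ be Gaussian, optimal for $c\alpha$, and of dimension at most $n$. Then
\begin{align}
J_\alpha(W_c)\le J_{c\alpha}(W_c)/c=T(c\alpha)/c\le T(\alpha)/c.\label{scale}
\end{align}
So the conditional covariances $K_c\preceq Q$ of $X$ given $W_c$ have determinants bounded away from zero as $c\uparrow1$. A limit point $K\succ0$ satisfies $\rank(Q-K)\le n$. For Gaussian RVs, $J_\alpha$ is a continuous function of the conditional covariance, so the realization of $K$ achieves $T(\alpha)$.
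\end{proof}

Ramanujan's class invariant $\mathsf g_d$ is defined by $\mathsf g_d^{12}=(1-\kappa^2)/(2\kappa)$, where $\kappa\in(0,1)$ solves $\Kc(1-\kappa^2)/\Kc(\kappa^2)=\sqrt d$ \cite{ram}. For $k\ge0$ define $a_k\in[\frac12,1)$ by
\begin{align}
\frac{a_k}{1-a_k}=\frac12\big(\mathsf g_{8k+2}^{12}+\mathsf g_{8k+2}^{-12}\big).\label{ak}
\end{align}

\begin{corollary}\label{cor}
Fix $r\ge1$ and $k\ge0$, and consider (\ref{src}).\\
(a) Let $\alpha_1=\alpha_2=a$. Then $n^*\le kr$ for all $p_1,p_2,Q,\Delta$ if and only if $a\le a_k$. In particular,
\begin{align*}
a_0=\frac12,\qquad a_1=\frac9{10},\qquad a_2=\frac{49}{50},\qquad a_7=\frac{9801}{9802}.
\end{align*}
(b) As $\alpha_1\uparrow1$ and $\alpha_2\uparrow1$,
\begin{align*}
m(\alpha)\sim\frac1{2\pi^2}\ln\frac1{1-\alpha_1}\,\ln\frac1{1-\alpha_2}.
\end{align*}
(c) For every $(Q,\Delta,\alpha)$, some Gaussian $W$ of dimension at most $kr$ satisfies $J_\alpha(W)\le T(\alpha)/a_k$. As $k\to\infty$, $1/a_k-1\sim16\,e^{-\pi\sqrt{2k}}$.
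\end{corollary}

\begin{proof}
(a) For $\frac12<a<1$ we have $\theta_1=\theta_2=\theta$, with $a/(1-a)=1/\sin2\theta=\frac12(\cot\theta+\tan\theta)$. Put $\kappa=\tan\frac\theta2$, so that $\cot\theta=(1-\kappa^2)/(2\kappa)$. By (\ref{tau}), $N=4k+1$ exactly when $\cot\theta=\mathsf g_{8k+2}^{12}$. Since $N$ increases with $a$, the claim follows from Theorem~\ref{main}. The listed values come from $\mathsf g_2=1$, $\mathsf g_{10}^2=(1+\sqrt5)/2$, $\mathsf g_{18}^3=\sqrt2+\sqrt3$ and $\mathsf g_{58}^2=(5+\sqrt{29})/2$ \cite{ram}.

(b) By (\ref{N}), $\sin\theta_1\cos\theta_2=\eps_1/s$ and $\cos\theta_1\sin\theta_2=\eps_2/s$, and both angles tend to zero. So $\theta_i\sim\eps_i/2$. Since $\Kc(1-\kappa^2)=\ln(4/\kappa)+o(1)$ as $\kappa\to0$, we have $\tau(\theta)\sim(\sqrt2/\pi)\ln(1/\theta)$.

(c) A matrix that is feasible for the weights $a_k\alpha$ is feasible for $(a_k,a_k)$. By Theorems~\ref{red}(a), \ref{zol}(a) and \ref{ell}, $n^*(Q,\Delta,a_k\alpha)\le kr$. Apply (\ref{scale}) with $c=a_k$. Finally, $1/a_k-1=\sin2\theta\sim4\kappa$, and $\kappa\sim4e^{-\pi\sqrt{8k+2}/2}$.
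\end{proof}

\begin{remark}
The first threshold can be checked by hand. For $\alpha_1=\alpha_2=9/10$ we have $\lambda=(10y-1)^2$. With $f=4-5y$ and $g=4+5y$, the identities (\ref{fac}) read $g^2-f^2=80y$ and $g^2-\lambda f^2=100y(1-y)(5y-2)^2$.
\end{remark}

\section{Pangloss Plane of Gauss-Markov Sources}

The Pangloss plane consists of the triples in ${\cal R}(\Delta_1,\Delta_2)$ whose sum equals the joint RDF $R_{X_1,X_2}(\Delta_1,\Delta_2)=T(1,1)$ \cite{gw}. In this section we show that, for the weights $(1,1)$, a standard source model already attains the maximum in Theorem~\ref{main}.

\begin{theorem}\label{pang}
Let $X_1$ and $X_2$ be consecutive blocks, of lengths $p_1$ and $p_2$, of a stationary scalar Gauss-Markov process with correlation coefficient $0<|\varrho|<1$, so that $r=1$. There exist $\Delta_1,\Delta_2>0$ such that the Pangloss plane is the single triple $(R_{X_1,X_2}(\Delta_1,\Delta_2),0,0)$, and such that the covariance of ${\bf E}[X|W]$ has rank $\min\{p_1,p_2\}$ for every $W$ that achieves $T(1,1)$.
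\end{theorem}

\begin{proof}
The matrix $Q^{-1}$ is tridiagonal with nonzero off-diagonal entries. So its eigenvalues are simple, and its eigenvectors have nonzero first and last coordinates. Multiplying $X$ by a constant only rescales the distortions. We may thus assume that $\min\{p_1,p_2\}$ eigenvalues of $Q$ exceed $1$ and that the others are below $1$. Let $B=I-Q$.

Every vector of $\mathbb X_1$ has the form $h(Q^{-1})e_1$, where $e_1$ is the first unit vector and $h$ is a polynomial of degree below $p_1$. If this vector lies in $\ker B^+$, then $h$ has $\max\{p_1,p_2\}$ distinct zeros, so $h=0$. Hence $(B^+)_{11}\succ0$, and likewise $(B^+)_{22}\succ0$. So $B$ is strictly feasible for some $\alpha\in(0,1)^2$. Theorem~\ref{red}(b) gives the statement on the rank, and $T(\alpha)=T(1,1)$. A triple on the Pangloss plane therefore satisfies $R_0+\alpha_1R_1+\alpha_2R_2\ge R_0+R_1+R_2$, which forces $R_1=R_2=0$.
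\end{proof}

\section{Concluding Remarks}

Computed in this paper is the largest dimension that the Gaussian auxiliary RV needs on each supporting plane of the Gray-Wyner rate region with weights in $(0,1]$, for nonsingular Gaussian sources with square-error distortions. For weights below one, this dimension is at most a multiple of the number of nonzero canonical correlations, whatever the sizes of the sources, and the best multiple is $m(\alpha)$. On the Pangloss plane no such multiple exists. The result is a worst case over sources and distortion levels, and the extremal examples constructed here have zero private rates at the optimum. A given source may need fewer dimensions. The factor $1/a_k$ of Corollary~\ref{cor}(c) is an upper bound on the loss, and is not claimed to be sharp.

\begin{thebibliography}{99}
\footnotesize
\bibitem{gw} R. M. Gray and A. D. Wyner, ``Source coding for a simple network,'' {\it Bell Syst. Tech. J.}, vol. 53, pp. 1681--1721, 1974.
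\bibitem{var} K. B. Viswanatha, E. Akyol, and K. Rose, ``The lossy common information of correlated sources,'' {\it IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{xlc} G. Xu, W. Liu, and B. Chen, ``A lossy source coding interpretation of Wyner's common information,'' {\it IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{sg} E. Sula and M. Gastpar, ``On Wyner's common information in the Gaussian case,'' arXiv:1912.07083.
\bibitem{yu} L. Yu, ``Gray-Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources,'' {\it IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{zy} L. Zhou and L. Yu, ``Exact second-order asymptotics for the Gaussian Gray-Wyner problem,'' arXiv:2610.38306.
\bibitem{scs} E. Stylianou, C. D. Charalambous, and J. H. van Schuppen, ``Characterization of the Gray-Wyner rate region for multivariate Gaussian sources: Optimality of Gaussian auxiliary RV,'' arXiv:2205.07588.
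\bibitem{sc} S. Satpathy and P. Cuff, ``Gaussian secure source coding and Wyner's common information,'' in {\it Proc. IEEE ISIT}, 2015.
\bibitem{cs} C. D. Charalambous and J. H. van Schuppen, ``A new approach to lossy network compression of a tuple of correlated multivariate Gaussian RVs,'' arXiv:1905.12695.
\bibitem{chen} S. Chen, J. Gao, Y. Shi, Y. Wu, G. Caire, H. V. Poor, and W. Zhang, ``On the Gaussian-quadratic rate-distortion function for vector sources with individual distortion constraints,'' arXiv:2607.09545.
\bibitem{hanna} O. Hanna, X. Li, S. Diggavi, and C. Fragouli, ``Common information dimension,'' arXiv:2305.06469.
\bibitem{bt} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' arXiv:1609.09494.
\bibitem{ks} D. Kressner and A. \v{S}u\v{s}njara, ``Fast computation of spectral projectors of banded matrices,'' arXiv:1608.01164.
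\bibitem{akh} N. I. Akhiezer, {\it Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.
\bibitem{cdm} A. Clingher, C. F. Doran, and A. Malmendier, ``Special function identities from superelliptic Kummer varieties,'' {\it Asian J. Math.}, vol. 21, 2017.
\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013. Numbering as in arXiv:1006.3028.
\bibitem{dlmf} F. W. J. Olver et al., Eds., {\it NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{ram} S. Ramanujan, ``Modular equations and approximations to $\pi$,'' {\it Quart. J. Math.}, vol. 45, pp. 350--372, 1914.
\end{thebibliography}

\end{document}
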